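\documentclass[a4paper,conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{A Short Stability Proof, and a Correction, for a Distributed
Quality-of-Service Algorithm in Multihop Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Krishnan and Sharma state that their gossip-based algorithm for power control,
routing and scheduling stabilizes an explicit fraction of the capacity region.
We show that the statement is false as printed: one factor in the comparison
step is on the wrong side, and the channel cannot be allowed to vary
arbitrarily. With that factor moved and the gains fixed, we prove the stated
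bound for all parameter values, in a stronger form, assuming that arrivals have
finite variance and that all data has a route to its destination. The proof adds
up two one-slot inequalities and uses no frames or stopping times. It also gives
the stated bound for the unmodified comparison when its tolerance is small, and
for finite-state block fading that is slow enough.
\end{abstract}

\section{Introduction and Literature Review}
The maxweight policy stabilizes a multihop wireless network throughout the
interior of its capacity region \cite{Tas92,Nee05}, but it solves a global
optimization problem in every slot. Tassiulas \cite{Tas98} showed that one may
instead draw a random schedule and keep the better of it and the previous one.
In a distributed implementation this comparison is approximate and sometimes
fails. Such errors were analysed by Modiano, Shah and Zussman \cite{MSZ} for
matchings, and by Lee, Modiano and Le \cite{Lee09} for power control under the
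SINR model. Related frameworks appear in \cite{YPC,EOSM}.

Krishnan and Sharma \cite{KS} added queue-dependent link selection and
Quality-of-Service (QoS) priorities to the scheme of \cite{Lee09}. Their
Theorem~1 asserts stability in the fraction $\rho$ of the capacity region
whenever $\rho<\rho_0$, where
\begin{equation}\label{eq:rho0}
\rho_0=(1-\alpha_1)(1-\alpha_2)-2\sqrt{\beta_2/\beta_1}.
\end{equation}
Here $\beta_1$ bounds the chance of drawing a schedule within a factor
$1-\alpha_1$ of the optimum, $\alpha_2$ is the tolerance of the comparison, and
$\beta_2$ bounds the chance that the comparison fails or is overridden for QoS.
Their proof quotes its queueing part from \cite{Lee09}. That argument, which
goes back to \cite{MSZ}, follows the network over a long frame, from the first
good draw to the next failure. Optimizing the frame length produces the square
root.

Lotfinezhad, Liang and Sousa \cite{LLS} treat single-hop flows over time-varying
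channels. For a class of Markov channels they obtain the fraction
$(1-\zeta)\delta/(\delta+r)$, where $\zeta$ and $\delta$ play the roles of
$\alpha_1$ and $\beta_1$, and $r$ is the rate of channel variation. This is the
closest earlier bound in shape to ours. Their analysis also uses long windows,
and it needs the law of the decisions to be continuous in the queue lengths.

We work with single slots. The expected weight of the schedule in use obeys a
linear recursion, and summing it together with the usual quadratic drift
inequality proves stability. We need no frames, stopping times or auxiliary
randomized policy, and no stability theorem is quoted. The quadratic drift is
from \cite{Tas92}. The observation that an old schedule loses little weight in
one slot is from \cite{Tas98}, which treats exact comparisons by a one-slot
argument. Sampling near the optimal power vector is from \cite{Lee09,KS}.

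Theorem~1 of \cite{KS} cannot be proved exactly as printed, because it is false.
Assuming finite-variance arrivals and the existence of routes, we prove the
following.
\begin{itemize}
\item For fixed gains, with the factor $1-\alpha_2$ moved from the old schedule
to the new one, the theorem holds for all parameter values, with the same
$\beta_1$ and $\beta_2$. The loss $2\sqrt{\beta_2/\beta_1}$ improves to
$\beta_2/\beta_1$ (Corollary~\ref{cor}).
\item For fixed gains and the comparison as printed, it holds when
$\alpha_2\le\sqrt{\beta_1\beta_2}$ (Corollary~\ref{cor}). Without such a
restriction it fails, for every $\alpha_2\in(0,1)$
(Proposition~\ref{prop:test}).
\item With either comparison it fails for i.i.d.\ fading
(Proposition~\ref{prop:iid}). The two positive statements extend to slow
finite-state block fading (Proposition~\ref{prop:slow}).
\end{itemize}

Sections II and III set out the model and the algorithm. Section IV contains
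the whole stability proof. Section V, which is not needed for that proof, gives
the counterexamples and the extension to fading.

\section{System Model}
The network is a connected graph on $N\ge2$ nodes, and time is slotted. The gains
$\gamma_{ij}\ge0$ are fixed until Section V. A \emph{schedule} $s$ is a set of
directed links, no two sharing a node, together with a power $p_i\in[0,1]$ for
each transmitter. Other nodes have power zero. A link $ij$ of $s$ has rate
\[
r_{ij}(s)=\log_2\Bigl(1+\frac{p_i\gamma_{ij}}
{\mathcal N_j+\sum_{k\ne i}p_k\gamma_{kj}}\Bigr),
\]
where $\mathcal N_j>0$ is the noise, and all other links have rate
zero.\footnote{The interference term is printed in \cite{KS} with the gain of
the interfering link in place of $\gamma_{kj}$. Section IV is valid for either
formula.} Let $R$ be an upper bound on $\sum_{ij}r_{ij}(s)$. Let $r_0>0$ be the
least rate of a link of positive gain used alone at full power.

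Node $i$ holds a real amount $q_i^c(t)\ge0$ of data for destination $c$, called
flow $c$. We have $q_c^c=0$, and $q(0)$ is given. In slot $t$ a policy selects a
schedule $s(t)$ and moves amounts $\mu_{ij}^c(t)\ge0$ with
$\sum_c\mu_{ij}^c(t)\le r_{ij}(s(t))$. The arrivals $A(t)$ are then added. They
are i.i.d.\ over slots and independent of the past, with mean $\lambda$. For any
\emph{backlog vector} $x$, that is, any $x\ge0$ with $x_c^c=0$, conservation of
data gives
\begin{multline}\label{eq:cons}
x\cdot\bigl(q(t+1)-q(t)\bigr)\\
=x\cdot A(t)-\sum_{ij,c}\mu_{ij}^c(t)\,(x_i^c-x_j^c).
\end{multline}
The network is \emph{stable} if $\sum_{t<T}\E q_i^c(t)=O(T)$ for all $i,c$. The
capacity region $\Lambda$ is the convex hull of the vectors $\lambda$ that some
policy stabilizes.

We make two standard assumptions that \cite{KS} does not spell out. The arrivals
have finite second moments. Every node that can come to hold data of flow $c$
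has a path of positive-gain links to $c$.

Define $\Delta_{ij}(x)=\max_c(x_i^c-x_j^c)^+$ and the weights
\[
W(x,s)=\sum_{ij}\Delta_{ij}(x)r_{ij}(s),\quad W^*(x)=\max_sW(x,s).
\]
Directly from these definitions,
\begin{gather}
|W(x,s)-W(y,s)|\le2R\|x-y\|_\infty,\label{eq:lip}\\
W^*(x)\ge r_0\Delta_{ij}(x)\quad\text{for links with }\gamma_{ij}>0.
\label{eq:single}
\end{gather}

Fix $\alpha_1\in(0,1)$. As in \cite{KS}, $\epsilon\in(0,\sqrt N]$ is any radius
with the following property.
\begin{itemize}
\item[(P)] For every $x$, some maximizer $s$ of $W(x,\cdot)$ is such that
$W(x,s')\ge(1-\alpha_1)W^*(x)$ whenever $s'$ has the links of $s$ and powers
within Euclidean distance $\epsilon$ of those of $s$.
\end{itemize}
Such a radius exists. By uniform continuity we can choose $\epsilon$ so that no
rate changes by more than $\alpha_1r_0/N$, and then \eqref{eq:single} gives (P).

\section{The Distributed Scheme}
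Algorithm~\ref{alg} restates the scheme of \cite{KS}. Its parameters include
$B\ge1$ and $\sigma\in(0,1)$. In each slot the priority function $h^c(x)$ is
either $x$ or $\theta x^2$, with $\theta>1$, according to the QoS record of flow
$c$. How that choice is made will not matter.

\begin{algorithm}[h]
\caption{Slot $t$ of the scheme of \cite{KS}}\label{alg}
\begin{algorithmic}[1]
\State Draw a common bit $\chi$ with $\Prob\{\chi=1\}=\sigma$.
\State Node $i$ sets $u_i=\min\{B,\sum_ch^c(q_i^c)\}$ and obtains by gossip an
estimate $U_i^*$ of $U=\sum_ju_j$.
\State Independently, node $i$ becomes a transmitter with probability
$\min\{1,u_i/U_i^*\}$ (zero if $u_i=0$), and otherwise a receiver.
\State Each transmitter picks a uniform power and sends a request to a uniform
neighbour. Each receiver accepts its first request. The resulting pairs form
the candidate $\tilde s(t)$.
\State The nodes compare $\tilde s(t)$ with $s(t-1)$ to select $s(t)$. They use
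the weight $W$ if $\chi=0$, and $h$-weights if $\chi=1$.
\State Each link $ij$ of $s(t)$ picks a flow $c$ maximizing $q_i^c-q_j^c$ if
$\chi=0$, or $h^c(q_i^c)-h^c(q_j^c)$ if $\chi=1$. It sends
$\min\{r_{ij},q_i^c\}$ if $q_i^c>q_j^c$, and nothing otherwise.
\end{algorithmic}
\end{algorithm}

Step 6 makes two conventions explicit. Flows are chosen from the current queues
even on a retained schedule, as the weights used in \cite{KS} presuppose. A link
with no positive differential carries no data.

For Step 5, write $\tilde W(t)=W(q(t),\tilde s(t))$ and
$W^\circ(t)=W(q(t),s(t-1))$. The \emph{printed test} of \cite{KS} adopts the
candidate when $\tilde W\ge(1-\alpha_2)W^\circ$. The \emph{amended test} adopts
it when $(1-\alpha_2)\tilde W\ge W^\circ$. Both ensure
\begin{equation}\label{eq:cmp}
W(q(t),s(t))\ge\max\{a\tilde W(t),\,bW^\circ(t)\},
\end{equation}
where
\[
(a,b)=\begin{cases}(1,\,1-\alpha_2)&\text{for the printed test},\\
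(1-\alpha_2,\,1)&\text{for the amended test}.\end{cases}
\]
The second pair is the comparison condition of \cite{MSZ,Lee09}. Under the first
pair, the loss $1-\alpha_2$ can be incurred again in every slot.

As in \cite{KS}, the gossip is run long enough to meet prescribed accuracies
$\alpha_3\in(0,\frac1{2NB})$ and $\beta_3,\beta\in(0,1)$.
\begin{itemize}
\item[(G1)] Given the past, with probability at least $1-\beta_3$ all the
$U_i^*$ lie in $[(1-\alpha_3)U,(1+\alpha_3)U]$.
\item[(G2)] Given the past, the candidate and $\chi=0$, with probability at least
$1-\beta$ the comparison succeeds. That is, all nodes adopt the outcome of the
test, so that $s(t)\in\{\tilde s(t),s(t-1)\}$ and \eqref{eq:cmp} holds.
\end{itemize}
In all other cases $s(t)$ may be any schedule.

These accuracies are attained by the method of \cite{MAS}. To estimate a sum $S$
of nonnegative local values, each node draws $L$ exponential variables whose
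rate is its value. Neighbours then repeatedly exchange coordinatewise minima.
The graph is connected, so with probability tending to one as the rounds
increase, every node learns the $L$ global minima. These are independent
exponentials of rate $S$. By the law of large numbers, the reciprocal of their
mean lies in $(1\pm\delta)S$ with probability tending to one as $L$ grows,
uniformly in $S$ by scaling. (If $S=0$, all draws are infinite and the estimate
is exact.) This gives (G1).

For (G2), choose $\delta$ with $(\frac{1-\delta}{1+\delta})^2\ge1-\alpha_2$,
and form such estimates $X$ of $\tilde W$ and $Y$ of $W^\circ$. Adopt the
candidate when $(1-\delta)X\ge(1+\delta)Y$. If the estimates are accurate,
adoption implies $\tilde W\ge W^\circ$, and rejection implies
$W^\circ\ge(1-\alpha_2)\tilde W$. So \eqref{eq:cmp} holds with the amended pair,
which is all we use of the amended test. For the printed test, \cite{KS} uses
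signed terms as exponential rates, which is undefined when a term is negative.
We take (G2) as the specification of that step, as the analysis in \cite{KS}
does.

The constants in \eqref{eq:rho0} are
\begin{align*}
\beta_1&=(1-\beta_3)\Bigl(\frac{\epsilon}{2(1-\alpha_3^2)N^{3.5}B^2}\Bigr)^N,\\
\beta_2&=\beta+\sigma(1-\beta).
\end{align*}
Call a slot \emph{good} if $\chi=0$ and the comparison succeeds. Given the past
and the candidate, a slot is good with probability at least
$(1-\sigma)(1-\beta)=1-\beta_2$.

\section{Performance Analysis}
The first lemma shows that $W^*$ dominates both the arrivals and the queues.

\begin{lem}\label{lem:dom}
If $\lambda\in\rho\Lambda$, then $x\cdot\lambda\le\rho W^*(x)$ for every backlog
vector $x$. Also, $q_i^c(t)\le NW^*(q(t))/r_0$.
\end{lem}
\begin{proof}
Under any policy the sum in \eqref{eq:cons} is at most $W^*(x)$, so
$\E[x\cdot q(t)]\ge t(x\cdot\lambda-W^*(x))$. Hence every stabilizable $\lambda$
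satisfies $x\cdot\lambda\le W^*(x)$. Take convex combinations and scale by
$\rho$. For the second claim, add \eqref{eq:single} along a simple path of
positive-gain links from $i$ to $c$, and use $q_c^c=0$.
\end{proof}

The second lemma shows that the candidate is sometimes nearly optimal.

\begin{lem}\label{lem:pick}
Given the past, with probability at least $\beta_1$,
\[
\tilde W(t)\ge(1-\alpha_1)W^*(q(t))-4R.
\]
\end{lem}
\begin{proof}
Round $q(t)$ down to an integer vector $x$. By \eqref{eq:lip} it suffices to
obtain $W(x,\tilde s(t))\ge(1-\alpha_1)W^*(x)$, and we may assume $W^*(x)>0$.
Take $s$ from (P) and delete its links with $\Delta_{ij}(x)=0$. This only reduces
interference, so (P) still holds for $s$. At least one link remains, and every
transmitter $i$ of $s$ has a queue of size at least $1$. Hence $u_i\ge1$.

Condition on estimates that are accurate in the sense of (G1), and put
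$y=1/(2NB)$. Then $\alpha_3<y$ and $1/U\ge2y$. A transmitter $i$ of $s$ becomes a
transmitter with probability at least $y$, since $u_i/U_i^*\ge1/(2U)\ge y$. Any
other node $j$ has $u_j\le U-1$, so it becomes a receiver with probability at
least
\[
1-\frac{1-2y}{1-y}\ge y.
\]
A transmitter picks its partner in $s$, and a power within $\epsilon/\sqrt N$ of
its power in $s$, with probability at least $\epsilon/N^{1.5}$. The nodes act
independently, and if all of them act as described then (P) applies to
$\tilde s(t)$. The probability in question is therefore at least
$(1-\beta_3)(y\epsilon/N^{1.5})^N$. This is at least $\beta_1$, because
$(1-\alpha_3^2)NB\ge1$.
\end{proof}

\begin{thm}\label{thm}
In the fixed-gain model of Section II, let Algorithm~\ref{alg} satisfy (G1) and
(G2) with $a,b\in(0,1]$. Then it stabilizes every $\lambda\in\rho\Lambda$ with
\[
0<\rho<\rho^*:=\frac{(1-\alpha_1)\,a\,\beta_1(1-\beta_2)}
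{1-b(1-\beta_1)(1-\beta_2)}.
\]
\end{thm}
\begin{proof}
Let $Z(t)=W(q(t),s(t))$ if slot $t$ is good, and $Z(t)=0$ otherwise. Put
\[
z(t)=\E Z(t),\qquad m(t)=\E W^*(q(t)),\qquad z(-1)=0.
\]
Constants in $O(\cdot)$ do not depend on $t$ or $T$. Rates are bounded and
arrivals have finite variance, so $\E\|q(t+1)-q(t)\|_2^2=O(1)$. By \eqref{eq:lip}
it follows that $z(t)=O(t+1)$ and $\E W^\circ(t)\ge z(t-1)-O(1)$.

\emph{The weight recursion.} By \eqref{eq:cmp},
\[
z(t)\ge(1-\beta_2)\,\E\max\{a\tilde W(t),bW^\circ(t)\}.
\]
The past determines $W^\circ(t)$. Given the past, the maximum is always at least
$bW^\circ(t)$, and with probability at least $\beta_1$ it is also at least $a$
times the bound of Lemma~\ref{lem:pick}. Hence
\begin{multline}\label{eq:rec}
z(t)\ge(1-\beta_2)\bigl[\beta_1a(1-\alpha_1)\,m(t)\\
+(1-\beta_1)\,b\,z(t-1)\bigr]-O(1).
\end{multline}
Sum over $t<T$. The sums of $z(t)$ and of $z(t-1)$ differ by $z(T-1)=O(T)$, so
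\begin{equation}\label{eq:lower}
\sum_{t<T}z(t)\ge\rho^*\sum_{t<T}m(t)-O(T).
\end{equation}

\emph{The drift.} Take $x=q(t)$ in \eqref{eq:cons}. Data moves only towards
shorter queues, so every term of the sum there is nonnegative. In a good slot,
link $ij$ contributes $\Delta_{ij}r_{ij}$ unless its chosen queue holds less than
$r_{ij}$, and in that case $\Delta_{ij}r_{ij}\le Rr_{ij}$. In every slot, then,
the sum is at least $Z(t)-R^2$. Expanding the square and applying
Lemma~\ref{lem:dom}, we get
\[
\tfrac12\E\|q(t+1)\|_2^2-\tfrac12\E\|q(t)\|_2^2\le\rho\,m(t)-z(t)+O(1).
\]
Summing over $t<T$ gives
\begin{equation}\label{eq:upper}
\sum_{t<T}z(t)\le\rho\sum_{t<T}m(t)+O(T).
\end{equation}

Together, \eqref{eq:lower} and \eqref{eq:upper} give
$(\rho^*-\rho)\sum_{t<T}m(t)=O(T)$. Stability follows from the second part of
Lemma~\ref{lem:dom}.
\end{proof}

\begin{cor}\label{cor}
Under the same assumptions, Algorithm~\ref{alg} stabilizes $\rho\Lambda$
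\begin{enumerate}
\item with the amended test, if $\rho<(1-\alpha_1)(1-\alpha_2)-\beta_2/\beta_1$;
\item with the printed test, if $\rho<1-\alpha_1-(\alpha_2+\beta_2)/\beta_1$.
\end{enumerate}
In particular, it stabilizes $\rho\Lambda$ for all $0<\rho<\rho_0$ with the
amended test, and also with the printed test if
$\alpha_2\le\sqrt{\beta_1\beta_2}$.
\end{cor}
\begin{proof}
The denominator of $\rho^*$ is at least $\beta_1$. It exceeds
$\beta_1(1-\beta_2)$ by $\beta_2+(1-b)(1-\beta_1)(1-\beta_2)$. Thus
\begin{equation}\label{eq:linear}
\rho^*\ge(1-\alpha_1)a-\frac{\beta_2+1-b}{\beta_1},
\end{equation}
which gives both items. If $\rho_0>0$, then $\beta_2<\beta_1$, and so
$\beta_2/\beta_1\le\sqrt{\beta_2/\beta_1}$. The last claim follows.
\end{proof}

The priorities $h^c$ enter the proof in only two ways: a queue of size at least
$1$ makes $u_i\ge1$, and QoS slots never move data towards a longer queue. The
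guarantee therefore does not depend on the QoS criteria.

\section{Counterexamples and Fading Channels}
In the two counterexamples, $\alpha_1,\alpha_2\in(0,1)$, $B\ge1$ and
$0<\rho<(1-\alpha_1)(1-\alpha_2)$ are arbitrary. The graph is complete, the noise
is $1$, and the queues start empty. Since $\beta_1>0$ does not depend on $\sigma$
or $\beta$, we can ensure $\rho<\rho_0$ at the end by making $\sigma$ and $\beta$
small.

\begin{prop}\label{prop:test}
There are a fixed-gain network, a vector $\lambda\in\rho\Lambda$ and parameters
with $\rho<\rho_0$ for which Algorithm~\ref{alg} with the printed test is
unstable.
\end{prop}
\begin{proof}
Take $k$ sources and $k$ destinations, with $k$ large. The link from each source
to its own destination is called \emph{useful}. It has rate $2/\rho$ at full
power, and all other gains are zero. One unit arrives at each source in every
slot. The useful links can run simultaneously, so $\lambda\in\rho\Lambda$. Take
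$\beta_3=k^{-2k}$ and $\beta_2\le k^{-2k}$.

Let $n(t)$ be the number of useful links in $s(t)$, and fix an integer
$n\in[\rho k/4,k]$. We show that the value $n$ is left much more easily than it
is entered. Below, $t\ge1$, so sources have $u_i\ge1$ and destinations have
$u_i=0$. Constants in $O(k)$ depend only on $\rho$, $\alpha_2$ and $B$.

\emph{Entering.} Given accurate estimates, the sources propose their useful links
independently. The probabilities sum to at most
$1/((1-\alpha_3)(2k-1))\le1/k$, so at least $n$ are proposed with probability at
most $k^{-n}/n!$. Hence, given any past with $n(t-1)\ne n$, the chance that
$n(t)=n$ is at most
\[
e_n=\beta_2+\beta_3+k^{-n}/n!\le3e^kk^{-2n}.
\]

\emph{Leaving.} Let $n(t-1)=n$. Put $\tau=\sqrt{1-\alpha_2}$ and
$\ell=\lceil\tau n\rceil$, so that $\ell<n$ for large $k$. Suppose that the
$\ell$ useful links of $s(t-1)$ with the largest $\Delta_{ij}$ are proposed with
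powers in $[\tau,1]$, and that all other nodes are receivers. By concavity, each
of these links has at least $\tau$ times its full rate. So
$\tilde W\ge\tau^2W^\circ$, and in a good slot the printed test adopts this
candidate.

Given accurate estimates, each of these $\ell$ sources acts as required with
probability at least $(1-\tau)/(8k^2B)$. Each other source is a transmitter with
probability at most $B/((1-\alpha_3)k)\le1/2$. Hence $n(t)\ne n$ with probability
at least
\begin{align*}
f_n&=(1-\beta_2)(1-\beta_3)\,2^{-k}\Bigl(\frac{1-\tau}{8k^2B}\Bigr)^{\ell}\\
&\ge k^{-2\tau n}e^{-O(k)}.
\end{align*}

We conclude that
\[
\Prob\{n(t)=n\}\le(1-f_n)\,\Prob\{n(t-1)=n\}+e_n.
\]
Since $n\ge\rho k/4$, for large $k$ this gives
\[
\limsup_t\Prob\{n(t)=n\}\le\frac{e_n}{f_n}
\le k^{-2(1-\tau)n}e^{O(k)}\le k^{-2}.
\]
Therefore $\limsup_t\E n(t)\le\rho k/4+1$. In the long run at most
$k/2+2/\rho<k$ units are delivered per slot on average, while $k$ arrive.
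\end{proof}

The model of \cite{KS} lets the gains vary with time and does not restrict how
fast. From now on, weights are computed with the current gains. The gains take
finitely many values, and $\epsilon$ satisfies (P) for each of them.

\begin{prop}\label{prop:iid}
There are a network with i.i.d.\ gains, a vector $\lambda\in\rho\Lambda$ and
parameters with $\rho<\rho_0$ for which Algorithm~\ref{alg} is unstable with
either test.
\end{prop}
\begin{proof}
Take $k$ sources and one destination. In each slot one uniformly chosen source
has gain $1$ to the destination, and all other gains are zero. Always serving
that source gives every source a mean rate $1/k$. So constant arrivals of
$\rho/(2k)$ per source lie in $\rho\Lambda$.

The schedules $\tilde s(t)$ and $s(t-1)$ are independent of the current gains,
and each has at most one link into the destination. The algorithm therefore
delivers at most $2/k+\beta_2$ units per slot on average. For large $k$ and small
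$\beta_2$ this is less than the total arrival rate $\rho/2$.
\end{proof}

The proof of Theorem~\ref{thm} also measures what fading costs.

\begin{prop}\label{prop:slow}
Let the gain vector start from a law $\pi$ of finite support. Suppose that before
each later slot it is redrawn from $\pi$ with probability $\kappa>0$,
independently of everything else. In the assumption on routes, count a gain as
positive if it is positive with positive probability. Then Theorem~\ref{thm}
holds with $(1-\kappa)b$ in place of $b$ in $\rho^*$.
\end{prop}
\begin{proof}
Let $\bar W(x)$ be the $\pi$-average of $W^*(x)$, and put
$\bar m(t)=\E\bar W(q(t))$. The gains have law $\pi$ in every slot. So
Lemma~\ref{lem:dom} holds for $\bar W$, with $r_0$ the least positive mean rate
of a link used alone at full power. Hence \eqref{eq:upper} holds with $\bar m$ in
place of $m$. Lemma~\ref{lem:pick} holds given the current gains.

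Conditioning on whether a redraw occurs and using \eqref{eq:lip}, we get, for
$t\ge1$,
\begin{align*}
\E W^\circ(t)&\ge(1-\kappa)z(t-1)-O(1),\\
m(t)&\ge\kappa\bar m(t)+(1-\kappa)m(t-1)-O(1).
\end{align*}
The first inequality gives \eqref{eq:rec} and \eqref{eq:lower} with
$(1-\kappa)b$ in place of $b$. Since $m(T-1)=O(T)$, the second sums to
$\sum_{t<T}m(t)\ge\sum_{t<T}\bar m(t)-O(T)$. Combining these with
\eqref{eq:upper} yields $\sum_{t<T}\bar m(t)=O(T)$.
\end{proof}

By \eqref{eq:linear}, the bound $\rho_0$ remains valid in this model if
$\kappa\le\sqrt{\beta_1\beta_2}$ for the amended test, or if
$\alpha_2+\kappa\le\sqrt{\beta_1\beta_2}$ for the printed one.

\section{Conclusions and Future Work}
For fixed gains and the amended comparison, the stability bound of \cite{KS}
follows from one linear recursion and one drift inequality, with a smaller loss
term. The printed comparison and time-varying channels each need a further
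restriction, as the counterexamples show. The constant $\beta_1$ is exponentially
small in $N$, so these guarantees are informative only for very small $\sigma$.
They do not account for the performance simulated in \cite{KS} with $\sigma$
close to one. A bound that credits the service given in QoS slots would be needed
for that regime.

\end{document}
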